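\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vp}{\varphi}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ball}{{\mathcal B}}
\DeclareMathOperator{\slope}{slope}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Lm}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}

\title{How Much Can Adaptive Similar Triangles Methods Gain at Finite Precision? Lower Bounds for Entropy Minimization and Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Similar Triangles Method (ASTM) of Dvurechensky, Gasnikov, Omelchenko and Tiurin solves the dual of an entropy minimization problem with a line search that may double the stepsize at every iteration. We ask how much this can gain over a constant stepsize when each gradient carries a tiny independent random error. Let $b$ be the number of correct bits plus the logarithms of the dimension and of the iteration count. Take any instance, any starting point, and any decrease of the dual objective below an explicit threshold. If the first step is not too long and there are $O(b)$ trials per iteration, then with high probability the gain is $O(b\,2^{\sqrt{b/2}})$. We give an instance on which ASTM attains this bound up to a factor $O(b^{3/2})$.

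A version of the lower bound holds for every rule that chooses the stepsize and the momentum, even with full knowledge of the objective. The rule only has to pass the descent test of ASTM, obey its momentum bound, and increase the stepsize by a bounded factor per iteration. For $p\times p$ optimal transport with the usual regularization, inverse-polynomial errors and $O(\ln p)$ trials, we construct one instance on which all such methods need $p^{1/2-o(1)}/\e$ iterations to reach dual residual $\e\ge p^{-O(1)}$. Sinkhorn's method solves this instance in one step.
\end{abstract}

\section*{Introduction}

We study dual gradient methods for the entropy-linear programming problem
\[
(P)\qquad \min_{x\in S_m(1)}\Big\{f(x)=\la c,x\ra+\gamma\sum_{l=1}^m x_l\ln x_l\;:\;Ax=a_0\Big\},
\]
where $S_m(1)$ is the standard simplex, $A\in\R^{n\times m}$, $a_0\in\R^n$ and $\gamma>0$. Regularized optimal transport and traffic demand matrix estimation are the special case in which $x$ is a $p\times p$ matrix with prescribed row and column sums.

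Dvurechensky, Gasnikov, Omelchenko and Tiurin \cite{DGOT} solve the dual of $(P)$ by their Adaptive Similar Triangles Method (ASTM). They prove the rate $O(LR^2/k^2)$, where $L$ is the global Lipschitz constant of the dual gradient and $R$ is the norm of a dual solution. The method with constant stepsize $1/L$ has the same guarantee. The case for adaptivity rests on experiments, in which the line search accepts much longer steps.

It is natural to hope that $L$ can be replaced by something far smaller. The line search tests the curvature in one direction only, that of the current gradient. In a transport problem with a few heavy atoms, this curvature can be almost $p$ times smaller than the largest eigenvalue of the Hessian. A rule that exploited it could remove the factor $\sqrt p$ from the iteration count. We show that arbitrarily small inverse-polynomial errors in the gradient rule this out, and we find how the possible gain depends on the precision.

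\subsection*{Related Work}

\textbf{Accelerated methods for optimal transport.}
The primal-dual version of ASTM was applied to unregularized transport in \cite{DGK} under the name APDAGD. Lin, Ho and Jordan \cite{LHJ} showed that $R$ grows with $p$ and obtained the bound $\widetilde O(p^{5/2}/\e)$ on the arithmetic work. They also proposed a variant, APDAMD, with a line search in the $\ell_\infty$-norm. A lower bound on $R$ limits this analysis, but says nothing about the steps that a line search can take. The same order of work appears in \cite{GDTG}, while algorithms of a different type achieve $\widetilde O(p^2/\e)$ \cite{JST}.

\textbf{Lower bounds.}
The oracle bounds for linearly constrained problems \cite{OX} and matrix games \cite{KS} use specially built matrices, and so do not apply to transport constraints. The same holds for lower bounds on stepsize schedules for gradient descent \cite{MC}, which use specially built functions. We know of no published lower bound for a class of adaptive stepsize rules that holds instance by instance.

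\textbf{Stepsizes and stability.}
Upper bounds in terms of directional curvature are given in \cite{MKWDG}. It is a familiar observation that stepsizes settle near the stability limit set by the largest eigenvalue, both in explicit ODE solvers \cite{Hall} and in neural network training \cite{CKLKT}. Galli et al.\ \cite{GFBSR} bound line-search steps from below in terms of this eigenvalue, whereas we need a bound from above. Methods that jump between short and very long steps can exploit separated curvature scales \cite{KMSSVY}, and they lie outside our class. The effect we study differs from error accumulation \cite{DGN}: our errors may be far too small to affect the attainable accuracy.

\subsection*{Our approach and contributions}

A stepsize that at most doubles can reach $2^j$ times the stability limit only by passing through the intermediate scales. On the way, an error in a direction of high curvature is multiplied by about $2\cdot4\cdots2^j\approx2^{j^2/2}$. With $b$ correct bits, this suggests $j\lesssim\sqrt{2b}$. There are two obstacles to a proof. The nonlinear terms are much larger than the error, and the method may tune its parameters to cancel it. We handle both by comparing pairs of trajectories and counting dimensions.

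The comparison of two perturbed trajectories is borrowed from the analysis of saddle points by Jin et al.\ \cite{JGNKJ}. The use of an energy to localize the iterates follows \cite{JNJ}. Our results, all for independent random gradient errors, are the following.

\begin{enumerate}
\item We bound the stepsize and the progress of every method of ASTM type (Definition~\ref{D:adm}) on any convex function whose Hessian varies little, in operator norm, near the starting point (Theorem~\ref{T:main}). For backtracking rules the bound involves the largest eigenvalue. For arbitrary real-valued rules it involves the eigenvalue of index $O(b)$.
\item For $(P)$ the Hessian condition holds automatically when the required decrease of the objective is small enough. Then, on every instance and from every warm start, backtracking with a moderate first step and $O(b)$ trials gains at most a factor $O(b\,2^{\sqrt{b/2}})$ over a constant stepsize (Theorem~\ref{T:elp}). The constant-step method is asked for half of the decrease.
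\item ASTM itself attains this factor up to $O(b^{3/2})$ (Theorem~\ref{T:sharp}). The same example shows that the instance-wise bound fails without errors, and also fails without a limit on stepsize growth.
\item For regularized transport with $\gamma\le1/(8\ln(p/\e))$, with $\e$, $\gamma$ and the errors at least inverse-polynomial, and with $O(\ln p)$ trials, all methods of the class need
\[
p^{1/2-o(1)}\big/\sqrt{\e\max\{\e,\gamma\}}
\]
iterations to reach dual residual $\e$ (Theorem~\ref{T:ot}). For $\e\le\gamma p^{o(1)}$ this matches the bound of \cite{DGOT} up to $p^{o(1)}$. For ASTM, no polynomially conditioned quadratic prox-function fixed in advance helps (Corollary~\ref{C:prox}).
\end{enumerate}

Section~\ref{S:prel} defines the class of methods. Section~\ref{S:gen} contains the general bound. Section~\ref{S:elp} applies it to $(P)$ and proves its sharpness. Section~\ref{S:ot} treats optimal transport.

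\section{Preliminaries}\label{S:prel}

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm and its operator norm. The starting point is $\lambda_0\in\R^n$, and $\Ball(D)$ is the closed ball of radius $D$ around it. For a convex $C^2$ function $\vp$ on $\R^n$ we write $\vp_0=\vp(\lambda_0)$ and $H=\nabla^2\vp(\lambda_0)$. The eigenvalues of $H$ are $\kappa_1\ge\dots\ge\kappa_n\ge0$.

\subsection{Dual Problem}
Let $a_1,\dots,a_m$ be the columns of $A$, let $a=\max_{l\ge1}\|a_l\|$, and put $L=a^2/\gamma$. The dual of $(P)$ is the minimization of
\begin{equation}\label{eq:dual}
\vp(\lambda)=\la\lambda,a_0\ra+\gamma\ln\sum_{l=1}^m\exp\Big(-\frac{c_l+\la a_l,\lambda\ra}{\gamma}\Big).
\end{equation}
Let $x(\lambda)\in S_m(1)$ be proportional to the terms of this sum. Then $\nabla\vp(\lambda)=a_0-Ax(\lambda)$, and direct calculation gives
\begin{align}
\la\nabla^2\vp(\lambda)v,v\ra&=\gamma^{-1}\Var_{l\sim x(\lambda)}\la a_l,v\ra\le L\|v\|^2,\label{eq:hess}\\
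\vp(\lambda)-\vp(\bar\lambda)-\la\nabla\vp(\bar\lambda),\lambda-\bar\lambda\ra&=\gamma\,\mathrm{KL}\big(x(\bar\lambda)\,\|\,x(\lambda)\big)\ge\gamma\big\|\sqrt{x(\bar\lambda)}-\sqrt{x(\lambda)}\big\|^2.\label{eq:breg}
\end{align}

Our lower bounds concern the dual objective. They also bound the stopping time of the primal-dual method of \cite{DGOT}. Indeed, every $\hat x\in S_m(1)$ satisfies $f(\hat x)\ge-\min\vp-R\|A\hat x-a_0\|$. So the stopping conditions $f(\hat x)+\vp(\eta)\le\e_f$ and $\|A\hat x-a_0\|\le\e_{eq}$ imply $\vp(\eta)-\min\vp\le\e_f+R\e_{eq}$.

\subsection{Methods and Examples}
Fix a growth factor $\rho>1$, a number $N$ of trials per iteration, and a convex body $\Xi\subset\R^n$ of gradient errors, for example a small cube.

\begin{Def}\label{D:adm}
An \emph{admissible method} starts from $\eta_{-1}=\eta_0=\lambda_0$. At iteration $k\ge0$, fresh independent errors $\xi_{k,1},\dots,\xi_{k,N}$ are drawn uniformly from $\Xi$. The method selects an index $i_k$, a stepsize $t_k>0$ and a momentum $\beta_k$, and sets
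\begin{equation}\label{eq:step}
\lambda_{k+1}=\eta_k+\beta_k(\eta_k-\eta_{k-1}),\qquad g_k=\nabla\vp(\lambda_{k+1})+\xi_{k,i_k},\qquad \eta_{k+1}=\lambda_{k+1}-t_kg_k.
\end{equation}
The selection must satisfy $\beta_0=0$ and
\begin{gather}
t_k\le\rho\,t_{k-1},\qquad0\le\beta_k\le\sqrt{t_k/t_{k-1}}\qquad(k\ge1),\label{eq:growth}\\
\vp(\eta_{k+1})\le\vp(\lambda_{k+1})-\tfrac{t_k}2\|g_k\|^2\qquad(k\ge0).\label{eq:test}
\end{gather}
Otherwise it may depend in any measurable way on $\vp$, on all errors drawn so far, and on independent random bits. The method is \emph{discrete} if $(t_k,\beta_k)$ is determined by $\vp$ and $i_0,\dots,i_k$.
\end{Def}

A method may stop at any time, for instance when no trial passes the test. Our statements refer to the iterations that it performs.

\textbf{ASTM.} In the Euclidean setup, the method of \cite{DGOT} starts from $C_0=0$ and $\zeta_0=\lambda_0$. For a trial constant $M_k$ it solves $C_{k+1}=C_k+\alpha_{k+1}=M_k\alpha_{k+1}^2$ and sets
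\[
\lambda_{k+1}=\frac{\alpha_{k+1}\zeta_k+C_k\eta_k}{C_{k+1}},\qquad\zeta_{k+1}=\zeta_k-\alpha_{k+1}g_k,\qquad\eta_{k+1}=\frac{\alpha_{k+1}\zeta_{k+1}+C_k\eta_k}{C_{k+1}}.
\]
The first trial constant is $M_{k-1}/2$, or a guess $L_0$ if $k=0$. It is doubled until \eqref{eq:test} holds with $t_k=1/M_k$. For $k\ge1$ we have $\zeta_k-\eta_k=(C_{k-1}/\alpha_k)(\eta_k-\eta_{k-1})$. Hence \eqref{eq:step} holds with
\[
\beta_k=\frac{\alpha_{k+1}C_{k-1}}{C_{k+1}\alpha_k}=\sqrt{\frac{t_k}{t_{k-1}}}\cdot\frac{C_{k-1}}{\sqrt{C_kC_{k+1}}}.
\]
So ASTM, limited to $N$ trials, is a discrete admissible method with $\rho=2$, where $i_k$ is the number of the accepted trial.

\textbf{Other methods.} One may change the backtracking factors or use any stricter test. This covers APDAMD \cite{LHJ} with its Euclidean mirror map. One may also restart the momentum by any criterion while keeping the stepsize, since the decision can be encoded in $i_k$. Rules that compute $t_k$ and $\beta_k$ from observed curvatures, or optimize them, are admissible if they respect \eqref{eq:growth} and \eqref{eq:test}. In general they are not discrete.

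\subsection{Main Assumptions}
The number $B$ below measures the precision; in bits it is $b=B/\ln2$. The constant $B_0(\rho)$ is sufficiently large and depends only on $\rho$.
\begin{enumerate}
\item The numbers $\Delta,D>0$ satisfy $\vp\ge\vp_0-\Delta$ on $\Ball(D)$. We put $K_1=D\sqrt{\kappa_1/\Delta}$.
\item The body $\Xi$ contains the ball of radius $\sigma>0$ around the origin, and $\|\xi\|\le\Delta/D$ on $\Xi$.
\item $B\ge\max\{B_0(\rho),\,N,\,\ln(nK_1\kappa_1D/\sigma)\}$. Either $r=\lceil B\rceil\le n$, or $r=1$ and the method is discrete. The number $\kappa$ satisfies $0<\kappa\le\kappa_r$, and the first step satisfies $t_0\le B^2/\kappa$.
\item $\|\nabla^2\vp(\lambda)-H\|\le\kappa/B$ on the convex set $U=\{\lambda\in\Ball(D):\vp(\lambda)\le\vp_0+9\Delta\}$.
\end{enumerate}
Assumption 4 allows the small eigenvalues to change by arbitrary factors. By convexity, Assumption 1 implies
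\begin{equation}\label{eq:ext}
\vp(\lambda)\ge\vp_0-\Delta\max\{1,\|\lambda-\lambda_0\|/D\},\qquad\lambda\in\R^n.
\end{equation}

\section{A Lower Bound for General Convex Problems}\label{S:gen}

\subsection{Setting}
In this section Assumptions 1--4 hold. Put
\begin{equation}\label{eq:Gamma}
j=\big\lceil\sqrt{2B/\ln\rho}\,\big\rceil,\qquad T=B^2\rho^j,\qquad\Gamma=4\rho B\exp\sqrt{\tfrac12B\ln\rho},\qquad K=\Big\lfloor\frac D\Gamma\sqrt{\frac\kappa\Delta}\Big\rfloor.
\end{equation}
Then $4\sqrt{\rho T}\le\Gamma$, $\rho^{j^2/2}\ge e^B$ and $K\le K_1$. Since $j=O(\sqrt B)$, we can choose $B_0(\rho)$ so that
\begin{equation}\label{eq:large}
B\ge32(j+1),\qquad4e^{-B}(B^2/4)^{j+1}\le1/B.
\end{equation}
Let $V$ be the span of orthonormal eigenvectors of $H$ for $\kappa_1,\dots,\kappa_r$. We write $z=z^V+z^\perp$ for the corresponding orthogonal decomposition.

\subsection{Complexity Analysis}

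We first show that the iterates stay in $U$ as long as the stepsizes are moderate.

\begin{Lm}\label{L:energy}
Let $k<K$, and suppose that $t_0,\dots,t_k\le\rho T/\kappa$. Then $\eta_{k+1},\lambda_{k+1}\in\Ball(D/2)$ and $\lambda_{k+1}\in U$.
\end{Lm}

\begin{proof}
Put $d_i=\eta_i-\eta_{i-1}$, $E_0=\vp_0$ and $E_i=\vp(\eta_i)+\|d_i\|^2/(2t_{i-1})$. We have $d_{i+1}=\beta_id_i-t_ig_i$. Using \eqref{eq:test}, then convexity and \eqref{eq:growth}, we get
\begin{equation}\label{eq:energy}
E_{i+1}\le\vp(\lambda_{i+1})-\la g_i,\beta_id_i\ra+\frac{\beta_i^2\|d_i\|^2}{2t_i}\le E_i+\la\nabla\vp(\lambda_{i+1})-g_i,\beta_id_i\ra.
\end{equation}
Let $\ell=2\sqrt{\rho T\Delta/\kappa}$, so that $K\ell\le D/2$. We prove by induction, for $i\le k+1$, that
\[
E_i\le\vp_0+i\ell\Delta/D,\qquad\|\eta_i-\lambda_0\|\le i\ell,\qquad\|d_i\|\le2\sqrt{t_{i-1}\Delta}\quad(i\ge1).
\]
Suppose this holds for some $i\le k$. Then $\|\beta_id_i\|\le2\sqrt{t_i\Delta}\le\ell$, and \eqref{eq:energy} gives the bound on $E_{i+1}$. In particular, $E_{i+1}\le\vp_0+\Delta$.

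Assume that $\eta_{i+1}\notin\Ball(D)$. Then $\|d_{i+1}\|>D/2$ and $\|\eta_{i+1}-\lambda_0\|\le2\|d_{i+1}\|$. By \eqref{eq:ext},
\[
\frac{\|d_{i+1}\|^2}{2t_i}\le\Delta+\frac{2\Delta\|d_{i+1}\|}D\le\frac{4\Delta\|d_{i+1}\|}D.
\]
Thus $\|d_{i+1}\|\le2\ell^2/D\le D/2$, a contradiction. So $\vp(\eta_{i+1})\ge\vp_0-\Delta$ and $\|d_{i+1}\|^2\le4t_i\Delta\le\ell^2$. This completes the induction.

It follows that $\lambda_{k+1},\eta_{k+1}\in\Ball((k+1)\ell)\subset\Ball(D/2)$. Also $\la g_k,\beta_kd_k\ra=\la\beta_kd_k-d_{k+1},\beta_kd_k\ra/t_k\le8\Delta$. By convexity,
\[
\vp(\lambda_{k+1})\le\vp(\eta_k)+\la\nabla\vp(\lambda_{k+1}),\beta_kd_k\ra\le E_k+\ell\Delta/D+8\Delta\le\vp_0+9\Delta.\qedhere
\]
\end{proof}

Next we study $j+1$ consecutive long steps. Fix points $x_{-1},x_0$ and vectors $\xi_1,\dots,\xi_j$. A \emph{run} consists of a vector $\xi_0\in\Xi$ and parameters
\[
B^2\rho^i\le\kappa t_i\le\rho T,\qquad0\le\beta_i\le\sqrt\rho\qquad(0\le i\le j)
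\]
with the following property. The recursion
\[
y_i=x_i+\beta_i(x_i-x_{i-1}),\qquad x_{i+1}=y_i-t_i(\nabla\vp(y_i)+\xi_i)
\]
gives $y_0,\dots,y_j\in U\cap\Ball(D/2)$ and $x_{-1},\dots,x_{j+1}\in\Ball(D/2)$.

\begin{Lm}\label{L:thin}
Let $\omega=e^{-2B}$ and $\varrho=\kappa_1De^{-B}(4/B^2)^{j+1}$. Suppose that two runs satisfy $\xi_0-\xi_0'\in V$, and that $\kappa|t_i-t_i'|\le\omega$ and $|\beta_i-\beta_i'|\le\omega$ for all $i$. Then $\|\xi_0-\xi_0'\|\le\varrho$.
\end{Lm}

\begin{proof}
For $z^V\ne0$ put $\slope(z)=\|z^\perp\|/\|z^V\|$. We use two facts.
\begin{itemize}
\item[(i)] $\|(Hz)^V\|\ge\kappa\|z^V\|$ and $\slope(Hz)\le\slope(z)$.
\item[(ii)] Let $\slope(z)\le1$ and $\|v\|\le\theta\|z^V\|$ with $\theta\le1/2$. Then $\|(z+v)^V\|\ge\|z^V\|/2$ and $\slope(z+v)\le\frac{\slope(z)+\theta}{1-\theta}\le\slope(z)+4\theta$.
\end{itemize}
Put $z_i=x_i-x_i'$ and $u_i=y_i-y_i'$, so that $z_{-1}=z_0=0$. Let $H_i$ be the average of $\nabla^2\vp$ over the segment $[y_i,y_i']\subset U$. Then $\|H_i-H\|\le\kappa/B$. With $\xi_i'=\xi_i$ for $i\ge1$, subtraction of the recursions gives
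\[
u_i=(1+\beta_i)z_i-\beta_iz_{i-1}+v_i,\qquad z_{i+1}=u_i-t_iH_iu_i-t_i(\xi_i-\xi_i')+\bar v_i.
\]
Here $v_i=(\beta_i-\beta_i')(x_i'-x_{i-1}')$ and $\bar v_i=\frac{t_i-t_i'}{t_i'}(x_{i+1}'-y_i')$. Both have norm at most $\omega D$.

Suppose that $\delta:=\|\xi_0-\xi_0'\|>\varrho$. Since $t_0\kappa_1\ge1$, inequality \eqref{eq:large} yields
\[
\|z_1+t_0(\xi_0-\xi_0')\|\le(2+2t_0\kappa_1)\omega D\le4t_0\kappa_1\omega D\le t_0\delta/B.
\]
By (ii), $\|z_1^V\|\ge t_0\delta/2$ and $\slope(z_1)\le4/B$. The same display gives $\omega D\le\|z_1^V\|/(2B)$.

We claim that, for $1\le i\le j+1$,
\begin{equation}\label{eq:cone}
\slope(z_i)\le16i/B,\qquad\|z_{i-1}\|\le\|z_i^V\|/B,\qquad\|z_i^V\|\ge\|z_1^V\|.
\end{equation}
This holds for $i=1$. Assume it for some $i\le j$. Then $\slope(z_i)\le1/2$ and $\|u_i-(1+\beta_i)z_i\|\le(1+\beta_i)\|z_i^V\|/B$. By (ii),
\[
\|u_i^V\|\ge\|z_i^V\|/2,\qquad\slope(u_i)\le(16i+4)/B\le1.
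\]
In particular, $\|u_i\|\le2\|u_i^V\|$. Since $\kappa t_i\ge B^2$,
\[
\|z_{i+1}+t_iHu_i\|\le\Big(2+\frac{2\kappa t_i}B+1\Big)\|u_i^V\|\le\frac3B\,\kappa t_i\|u_i^V\|.
\]
Facts (i) and (ii) now give $\slope(z_{i+1})\le16(i+1)/B$ and
\begin{equation}\label{eq:expand}
\|z_{i+1}^V\|\ge\frac{\kappa t_i}4\|z_i^V\|.
\end{equation}
As $\|z_i\|\le2\|z_i^V\|$ and $\kappa t_i\ge B^2\ge8B$, this proves \eqref{eq:cone} for $i+1$.

Multiplying the inequalities \eqref{eq:expand}, we obtain
\[
\|z_{j+1}\|\ge\frac\delta\kappa\prod_{i=0}^j\frac{\kappa t_i}4>\frac\varrho\kappa\Big(\frac{B^2}4\Big)^{j+1}\rho^{j(j+1)/2}\ge D.
\]
This is impossible, because $x_{j+1}$ and $x'_{j+1}$ lie in $\Ball(D/2)$.
\end{proof}

\begin{Lm}\label{L:prob}
Let $S\subset\Xi$ be compact. Suppose that the intersection of $S$ with each translate of $V$ is covered by $Q$ balls of radius $\varrho$. Then a uniform point of $\Xi$ lies in $S$ with probability at most $eQ(n\varrho/\sigma)^r$.
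\end{Lm}

\begin{proof}
Let $W$ be the $(n-r)$-dimensional volume of the projection of $\Xi$ onto $V^\perp$, and let $w_r$ be the volume of the unit ball of $V$. By Fubini's theorem, $\operatorname{vol}S\le Qw_r\varrho^rW$. The $(\sigma/n)$-neighborhood of $\Xi$ has volume at least $w_r(\sigma/n)^rW$. It is contained in $(1+1/n)\Xi$, whose volume is at most $e\operatorname{vol}\Xi$. Dividing the two estimates proves the lemma.
\end{proof}

\begin{Th}\label{T:main}
Let Assumptions 1--4 hold for an admissible method, and let $T,\Gamma,K$ be given by \eqref{eq:Gamma}. With probability at least $1-1/B$, we have $t_k\le T/\kappa$ for all $k<K$, and
\[
\|\eta_k-\lambda_0\|\le D/2,\qquad\vp(\eta_k)\ge\vp_0-\Delta\qquad\text{for all }k\le\frac D\Gamma\sqrt{\frac\kappa\Delta}.
\]
\end{Th}

\begin{proof}
We may assume that $K\ge1$, so that $K_1\ge1$. By Lemma~\ref{L:energy}, it suffices to bound the stepsizes.

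Suppose that $k<K$ is the first index with $\kappa t_k>T$. Since $\kappa t_0\le B^2$, condition \eqref{eq:growth} gives $k_0:=k-j\ge1$. It also gives $B^2\rho^i\le\kappa t_{k_0+i}\le\rho T$ and $\beta_{k_0+i}\le\sqrt\rho$ for $0\le i\le j$. By Lemma~\ref{L:energy}, the iterations $k_0,\dots,k$ form a run with $x_{-1}=\eta_{k_0-1}$ and $x_0=\eta_{k_0}$.

Now fix $k_0$ and a sequence $(I_0,\dots,I_j)$ of trial indices. There are at most $KN^{j+1}$ such choices. Condition on the random bits of the method and on all errors except $\xi_{k_0,I_0}$. This fixes $x_{-1}$, $x_0$ and $\xi_i=\xi_{k_0+i,I_i}$ for $i\ge1$. Let $S$ be the set of all $\xi_0$ that occur in some run. If $r=1$, we admit only the parameters that the discrete method assigns to its history followed by $I_0,\dots,I_j$. The set $S$ is compact, being a projection of a compact set. A violation with this $k_0$ and these indices requires $\xi_{k_0,I_0}\in S$.

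By Assumption 3, $n\varrho/\sigma\le K_1^{-1}(4/B^2)^{j+1}$. If $r=1$, there is only one parameter sequence. By Lemma~\ref{L:thin}, we can then apply Lemma~\ref{L:prob} with $Q=1$. The total failure probability is at most
\[
KN^{j+1}\cdot eK_1^{-1}(4/B^2)^{j+1}\le e(4/B)^{j+1}.
\]
If $r=\lceil B\rceil$, divide the range of each pair $(\kappa t_i,\beta_i)$ into squares of side $\omega$. For large $B$, at most $e^{5B}$ squares are needed. Lemma~\ref{L:thin} applies within each product of squares, so we can take $Q=e^{5B(j+1)}$. The total failure probability is at most
\[
KN^{j+1}\cdot e\cdot e^{5B(j+1)}K_1^{-r}(4/B^2)^{r(j+1)}\le e\big[B(4e^5/B^2)^B\big]^{j+1}.
\]
Both bounds are below $1/B$ for large $B$.
\end{proof}

\section{Entropy-Linear Programming: the Gain from Adaptivity}\label{S:elp}

\subsection{Setup}
From now on $\vp$ is the dual function \eqref{eq:dual}. In this case Assumption 4 follows from an explicit bound on $\Delta$.

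\begin{Lm}\label{L:stable}
Let Assumption 1 hold, let $0<\kappa\le\kappa_1$ and $B\ge1$, and suppose that
\begin{equation}\label{eq:small}
\Delta\le\frac{\gamma\kappa^2}{1000B^2\kappa_1L}.
\end{equation}
Then $\|\nabla^2\vp(\lambda)-H\|\le\kappa/B$ on the set $U'=\{\lambda\in\Ball(4D):\vp(\lambda)\le\vp_0+9\Delta\}\supset U$.
\end{Lm}

\begin{proof}
Let $\lambda\in U'$ and $\bar\lambda=(\lambda+\lambda_0)/2$. By \eqref{eq:ext}, $\vp(\lambda)+\vp_0-2\vp(\bar\lambda)\le13\Delta$. Add the inequalities \eqref{eq:breg} for $\lambda$ and for $\lambda_0$. The linear terms cancel, and we get
\[
\delta:=\big\|\sqrt{x(\lambda)}-\sqrt{x(\lambda_0)}\big\|\le\sqrt{26\Delta/\gamma}.
\]
For a unit vector $v$, the standard deviation of $\la a_l,v\ra$ under $x$ equals
\[
\min_{|\tau|\le a}\big\|\big(\sqrt{x_l}\,(\la a_l,v\ra-\tau)\big)_l\big\|.
\]
This is a $2a$-Lipschitz function of $\sqrt x$. By \eqref{eq:hess} and \eqref{eq:small}, the square roots of $\la\nabla^2\vp(\lambda)v,v\ra$ and $\la Hv,v\ra$ differ by at most $2\sqrt L\,\delta\le\kappa/(3B\sqrt{\kappa_1})$. Their sum is therefore at most $3\sqrt{\kappa_1}$. Multiplying the two bounds proves the lemma.
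\end{proof}

\subsection{Comparison with a Constant Stepsize}

\begin{Th}\label{T:elp}
Take any instance of $(P)$ and any starting point. Let $\Delta>0$, and let $D<\infty$ be the distance from $\lambda_0$ to the set $\{\vp\le\vp_0-\Delta\}$. Suppose that $K_1\ge2$, and that Assumptions 2 and 3 and inequality \eqref{eq:small} hold.
\begin{enumerate}
\item With probability at least $1-1/B$, the admissible method does not decrease $\vp$ by $\Delta$ within $\sqrt{\kappa/\kappa_1}\,K_1/\Gamma$ iterations. For a discrete method with $\kappa=\kappa_1$, this number is $K_1/\Gamma$.
\item The similar triangles method with the constant $M_k=2\kappa_1$ and exact gradients decreases $\vp$ by $\Delta/2$ within $\lceil3K_1\rceil$ iterations.
\end{enumerate}
\end{Th}

For $\rho=2$ and $B=b\ln2$, we have $\Gamma=\Theta(b\,2^{\sqrt{b/2}})$.

\begin{proof}
Assumption 1 holds by the choice of $D$, and Assumption 4 by Lemma~\ref{L:stable}. Since $\vp>\vp_0-\Delta$ on $\Ball(D/2)$, the first statement follows from Theorem~\ref{T:main}.

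For the second, put $t=1/(2\kappa_1)$, and let $z$ be the nearest point of $\{\vp\le\vp_0-\Delta\}$. If \eqref{eq:test} holds in the first $k$ iterations, then summing \cite[Lemma 3]{DGOT} and using convexity gives
\begin{equation}\label{eq:source}
C_k(\vp(\eta_k)-\vp(z))+\tfrac12\|\zeta_k-z\|^2\le\tfrac12D^2.
\end{equation}
Moreover $C_k\ge k^2t/4$, because $\sqrt{C_{k+1}}-\sqrt{C_k}\ge\sqrt t/2$. For $k\ge3K_1$ we obtain $\vp(\eta_k)\le\vp(z)+\Delta/2$. So it remains to check \eqref{eq:test} at iteration $k$, assuming that it held earlier and that $\vp(\eta_i)>\vp_0-\Delta/2$ for $i\le k$.

By \eqref{eq:source}, the points $\zeta_0,\dots,\zeta_k$ lie in $\Ball(2D)$. So do their convex combinations $\eta_{k-1}$, $\eta_k$ and $\lambda_{k+1}$. With exact gradients, \eqref{eq:energy} gives $E_i\le\vp_0$ for $i\le k$. Hence $\eta_{k-1},\eta_k\in U'$ and $\|d_k\|^2\le t\Delta$.

On $U'$ the Hessian has norm at most $1/t$. Thus $\psi(s)=\vp(\eta_k+sd_k)$ satisfies $\psi''\le\Delta$ while its argument is in $U'$. It follows that $\psi'(0)\le\psi(0)-\psi(-1)+\Delta/2\le\Delta$. By continuity, the segment $0\le s\le\beta_k\le1$ stays in $U'$, and $\vp(\lambda_{k+1})\le\vp_0+3\Delta/2$.

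Now let $s$ grow from $0$ to $t$. As long as $\lambda_{k+1}-sg_k$ remains in $U'$,
\[
\vp_0-4\Delta\le\vp(\lambda_{k+1}-sg_k)\le\vp(\lambda_{k+1})-s\|g_k\|^2/2.
\]
Hence $\|sg_k\|^2\le11t\Delta=5.5D^2/K_1^2<4D^2$. So the point never reaches the boundary of $U'$, and \eqref{eq:test} holds.
\end{proof}

\subsection{An Instance Attaining the Bound}

\begin{Th}\label{T:sharp}
For arbitrarily large $B$, there are an instance of $(P)$ with $m=4$ and $n=2$, a number $\Delta$ and a body $\Xi$ with the following properties. The hypotheses of Theorem~\ref{T:elp} hold for ASTM with $L_0=1$ and $\kappa=\kappa_1$. For every realization of the errors, ASTM decreases $\vp$ by $\Delta$ within $O(B^{3/2}K_1/\Gamma)$ iterations.
\end{Th}

\begin{proof}
Let $k$ be a large integer and $w=2^{-k}$. Take $\gamma=1$ and $a_0=(0,w)$. Take the columns $(\pm1,0)$ with cost $0$ and the columns $(\pm1,1)$ with cost $2k$. Up to a constant,
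\[
\vp(y,z)=\ln\cosh y+\chi(z),\qquad\chi(z)=wz+\ln(1+e^{-2k-z}).
\]
On $[-8,0]$, both $w-\chi'$ and $\chi''$ lie in $[0,e^{8-2k}]$, so they are $o(w)$.

Let $\lambda_0=0$ and $\Delta=w/16$. Let $\Xi$ be the disc of radius $\sigma=2^{-k^2/2-4k}w$. Then $\kappa_1=1$, $L=2$, $1/16\le D\le1/8$ and $K_1=\Theta(2^{k/2})$. Take
\[
B=\ln(2K_1D/\sigma)=(k^2/2+O(k))\ln2.
\]
For large $k$ all hypotheses of Theorem~\ref{T:elp} hold, and $\Gamma=\Theta(k^22^{k/2})$. Thus $B^{3/2}K_1/\Gamma=\Theta(k)$, and it suffices to show that $\vp(\eta_k)\le\vp_0-\Delta$.

We show by induction that the first trial, $t_i=2^i$, is accepted for all $i<k$. Recall that $\beta_i\le\sqrt2$. Put $S_i=5^i2^{i(i-1)/2}\sigma$, so that $S_k\le w^2$. Suppose that the first coordinates of $\eta_{i-1}$ and $\eta_i$ are at most $S_i$ in absolute value. Then those of $\lambda_{i+1}$, $g_i$ and $\eta_{i+1}$ are bounded by $4S_i$, $5S_i$ and $5t_iS_i=S_{i+1}$, respectively.

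While the second coordinate stays in $[-8,0]$, we have $g_i^{(2)}\in[w/2,2w]$. The increments $d_i^{(2)}$ are then nonpositive, and $|d^{(2)}_{i+1}|\le\sqrt2|d^{(2)}_i|+2^{i+1}w$. Hence $|d_i^{(2)}|\le4\cdot2^iw$. These bounds sum to at most $8$, so all points up to $\eta_k$ do stay in that interval.

By Taylor's formula, \eqref{eq:test} follows from
\[
2\sigma\|g_i\|+t_i\big(g_i^{(1)}\big)^2+t_ie^{8-2k}\big(g_i^{(2)}\big)^2\le\|g_i\|^2.
\]
We have $\|g_i\|\ge w/2$ and $t_i(g_i^{(1)})^2\le w^3$, so each term on the left is $o(\|g_i\|^2)$. This completes the induction.

The last step lowers the second coordinate by at least $2^{k-1}w/2=1/4$. Therefore $\vp(\eta_k)\le\vp_0-w/8+S_k^2/2\le\vp_0-\Delta$.
\end{proof}

This example also explains two features of our model. With exact gradients the same proof applies, and the gain $K_1/k$ is unbounded. So no instance-wise bound of this kind holds without errors. If instead we drop the limit on stepsize growth and take $\sigma=w^2$, then the same estimates show that the steps $t_0=1$ and $t_1=2^k$ with zero momentum pass the test and decrease $\vp$ by $\Delta$. Here $B=O(k)$, so the gain is exponential in $B$.

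\section{Regularized Optimal Transport}\label{S:ot}

\subsection{Setting}
Let $X$ be a $p\times p$ matrix with costs $c_{il}\in[0,1]$, row sums $\mu$ and column sums $\nu$. As in $(P)$, we keep $X$ in the simplex, which makes the objective $\gamma$-strongly convex in the $\ell_1$-norm. Then $n=2p$, $a=\sqrt2$ and $L=2/\gamma$. We start from $\lambda_0=0$.

If the entries of $\mu$ and $\nu$ are at least $e^{-O(1/\gamma)}$, then $R=O(\sqrt p)$ \cite[Lemma 3.2]{LHJ}. In this case, with exact gradients and $L_0\le2L$, ASTM reaches dual residual $\e$ in $O(\sqrt{p/(\gamma\e)})$ iterations \cite{DGOT}.

The following lemma, valid for every problem $(P)$, lets us drop the assumption on the first step.

\begin{Lm}\label{L:first}
Let $g=\nabla\vp(\lambda_0)+\xi\neq0$ satisfy $\la Hg,g\ra\ge\kappa\|g\|^2$, $\|\xi\|\le\|g\|/5$ and $8a\|g\|\le\gamma\kappa$. Then a first step along $g$ that passes \eqref{eq:test} has $t_0<4/\kappa$.
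\end{Lm}

\begin{proof}
For $t\le4/\kappa$ we have $x(\lambda_0-tg)\ge e^{-2at\|g\|/\gamma}x(\lambda_0)\ge x(\lambda_0)/e$ entrywise. By \eqref{eq:hess}, the Hessian on this segment is at least $H/e$. The convex function $F(t)=\vp(\lambda_0-tg)-\vp_0+t\|g\|^2/2$ vanishes at $0$. At $t=4/\kappa$ it satisfies $F(t)\ge t\|g\|^2(2/e-1/2-1/5)>0$. So it is positive for all $t\ge4/\kappa$.
\end{proof}

\subsection{One Instance for All Admissible Methods}

\begin{Th}\label{T:ot}
Fix $\rho>1$ and $s\ge2$. There are constants $c_0$ and $p_0$ with the following property. Let
\[
p\ge p_0,\qquad p^{-s}\le\e\le\frac1{40},\qquad p^{-s}\le\gamma\le\frac1{8\ln(p/\e)}.
\]
Let $\Xi=[-\sigma,\sigma]^{2p}$ with $\sigma=\e p^{-2s}$, and let $N\le10s\ln p$. Then there is a transport instance on which every admissible method has, with probability at least $1-1/\ln p$,
\begin{equation}\label{eq:ot}
\vp(\eta_k)-\min\vp>\e\qquad\text{for all }k\le e^{-c_0\sqrt{\ln p}}\sqrt{\frac p{\e\max\{\e,\gamma\}}}.
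\end{equation}
Its cost matrix can be obtained by adding constants to the rows of any given matrix $C'\in[0,1/8]^{p\times p}$ that has a zero in each row. For $C'=0$, one row scaling of Sinkhorn's method solves the instance exactly.
\end{Th}

\begin{proof}
All estimates are for large $p$.

\emph{The instance.} Let $B=\lceil10s\ln p\rceil$, and choose $h\in\{B,B+1\}$ so that $q=(p-h)/2$ is an integer. Call the first $h$ rows heavy, and split the others into sets $J_0$ and $J_1$ of size $q$. Define the row weights
\[
y_i=\frac1{2h}\quad(i\le h),\qquad y_i=\frac1{2q}\quad(i\in J_0),\qquad y_i=\frac{e^{-1/(2\gamma)}}{2q}\quad(i\in J_1).
\]
Let $z_i=\sum_le^{-c'_{il}/\gamma}\in[1,p]$, and put $c_{il}=c'_{il}+\gamma\ln(z_i/y_i)$. Then $0\le c_{il}\le1/8+1/2+2\gamma\ln p\le1$. The matrix $x(0)$ has row sums $\pi=y/Z$, where $Z=\sum_iy_i\in[1,5/4]$. Let $\nu$ be its vector of column sums. With $w=12\e$ and $\vartheta=w/\sqrt q$, put
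\begin{equation}\label{eq:mu}
\mu=\pi+\frac wq(\one_{J_1}-\one_{J_0})+\vartheta(e_1-e_2).
\end{equation}
This is a positive probability vector. We have $\nabla\vp(0)=(\mu-\pi,0)$ and $G:=\|\nabla\vp(0)\|=2\vartheta$. If $C'=0$, then $\nu$ is uniform and each row of $x(0)$ is constant, so one row scaling gives the solution $\mu\nu^T$.

\emph{The initial residual.} Lower the potentials of the rows in $J_1$ by $1/4$. This changes $\vp$ by at most
\[
-w/4+\gamma\ln\big(1+e^{-1/(4\gamma)}\big)\le-3\e+(\e/p)^2.
\]
Hence $\vp_0-\min\vp>2\e$.

\emph{The spectrum.} The principal submatrix of $H$ on the heavy rows is $(\pi_1I-\pi_1^2\one\one^T)/\gamma$. Its least eigenvalue is $\pi_1(1-h\pi_1)/\gamma\ge1/(5h\gamma)$. By interlacing, $\kappa:=1/(6h\gamma)\le\kappa_B$.

\emph{The first step.} Rows $1$ and $2$ alone give
\[
\Var_{i\sim\pi}(\mu_i-\pi_i)\ge2\pi_1\vartheta^2\ge G^2/(5h).
\]
An error $\xi\in\Xi$ changes the corresponding standard deviation by at most $2\sigma=o(G/\sqrt h)$, and $\|\xi\|\le\sigma\sqrt{2p}=o(G)$. Also $G=o(1/h)$. So Lemma~\ref{L:first} applies, and $t_0<4/\kappa$.

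\emph{Application of Theorem~\ref{T:main}.} Put
\[
\Delta=\min\Big\{\e,\frac{\gamma\kappa^2}{1000B^2L^2}\Big\},\qquad D=\frac\Delta G.
\]
Assumption 1 holds by convexity, and Assumption 2 holds because $\|\xi\|\le G$. We have $D\le\sqrt p$, $\kappa_1\le2p^s$, $K_1\le p^{s+1}$ and $\sigma\ge p^{-3s}$. Thus $nK_1\kappa_1D/\sigma\le p^{7s}$, which gives Assumption 3 with $r=B$. Assumption 4 follows from Lemma~\ref{L:stable}.

So, with probability at least $1-1/B$, we have $\vp(\eta_k)\ge\vp_0-\e$ for all $k\le\sqrt{\kappa\Delta}/(G\Gamma)$. Finally,
\[
\kappa\Delta\ge\frac{\min\{\e,\gamma\}}{\gamma\,B^{O(1)}},\qquad G=O(\e/\sqrt p),\qquad\Gamma=e^{O(\sqrt{\ln p})}.
\]
These estimates give \eqref{eq:ot}.
\end{proof}

Unregularized transport is solved in \cite{DGK,LHJ} by taking $\gamma=\e/(3\ln p)$ or $\gamma=\e/(4\ln p)$. Then \eqref{eq:ot} gives $p^{1/2-o(1)}/\e$ iterations. With dense gradient evaluations, this is $p^{5/2-o(1)}/\e$ operations for the whole class of methods.

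\subsection{Other Quadratic Prox-Functions}

ASTM allows a general proximal setup. Consider $d(\lambda)=\frac12\la P^{-1}\lambda,\lambda\ra$ with $P$ positive definite. The test may use any norm in which $d$ is $1$-strongly convex.

\begin{Cor}\label{C:prox}
Keep the hypotheses of Theorem~\ref{T:ot}, with $\rho=2$ and suitable $c_0,p_0$. For every $P$ with condition number at most $p^s$, there is a transport instance on which ASTM with this setup, and with any $L_0$, satisfies \eqref{eq:ot} with probability at least $1-1/\ln p$.
\end{Cor}

\begin{proof}
The substitution $\lambda=P^{1/2}\lambda'$ turns the method into the Euclidean one, with a test at least as strict as \eqref{eq:test}. So it is discrete and admissible, and we may take $r=1$. Gradients are now measured in the norm $\|g\|_P=\la Pg,g\ra^{1/2}$.

Rescaling $P$ only rescales the stepsizes. We may thus assume that the maximum of $\|e_i-e_l\|_P$, over pairs of rows and pairs of columns, equals $1$. After transposing and renumbering, it is attained at rows $1$ and $2$. Subtracting one fixed column of $A$ from all columns and from $a_0$ does not change $\vp$. Hence in the new variables we can take $a\le2$ and $L\le4/\gamma$.

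Use the instance of Theorem~\ref{T:ot} with $C'=0$ and $h\in\{2,3\}$. Pair the other rows, and send one row of each pair to $J_0$ and the other to $J_1$. Averaging over these choices shows that one of them gives $\|\one_{J_1}-\one_{J_0}\|_P^2\le q$. In \eqref{eq:mu}, replace the last term by $2\vartheta(e_1-e_2)$. Then $g=\nabla\vp(0)$ satisfies
\[
\vartheta\le G:=\|g\|_P\le3\vartheta,\qquad\la Pg,e_1-e_2\ra\ge\vartheta.
\]
The matrix $x(0)$ is a product distribution. So the variance in \eqref{eq:hess} along $Pg$ is at least $\pi_1\vartheta^2/2\ge G^2/135$. We take $\kappa=1/(150\gamma)\le\kappa_1$.

The eigenvalues of $P$ lie in $[p^{-s}/2,p^s/2]$. The new error body $P^{1/2}\Xi$ therefore contains a ball of radius $\sigma p^{-s/2}/2$, and lies in a ball of radius $\sigma p^{(s+1)/2}=o(G)$. So Lemma~\ref{L:first} applies, and $B=\lceil10s\ln p\rceil$ still satisfies Assumption 3. The initial residual is bounded as before, and the last step of the proof of Theorem~\ref{T:ot} gives \eqref{eq:ot}.
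\end{proof}

\section*{Conclusion}
For small decreases of the dual objective, and with random errors at precision $b$, the doubling line search of \cite{DGOT} can beat the constant stepsize set by the largest local curvature by a factor $2^{\sqrt{b/2}}$, and by no more, up to powers of $b$. In optimal transport at polynomial precision, no admissible choice of stepsizes, momenta or restarts removes the factor $p^{1/2-o(1)}$.

The bounds are asymptotic, and independent errors are only a model of floating-point rounding. Theorem~\ref{T:ot} does not match the upper bound when $\gamma$ is polynomially smaller than $\e$. It also leaves open the methods that scale the variables by the marginals, use non-quadratic prox-functions, or let the stepsize jump.

\end{document}
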